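# Projection with Mixed Quasi-norms: A Dichotomy and a Sharp Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sra showed that root-finding projects onto the $\ell_{1,\infty}$ ball at a cost that grows only with $\log(1/\epsilon)$, where $\epsilon$ is the accuracy. We determine how far such a guarantee extends among Euclidean projections onto $\ell_{p,q}$ balls, for fixed exponents that are positive rationals or $\infty$. Unless P = NP, time polynomial in the input size and $\log(1/\epsilon)$ is possible exactly when $p,q\ge1$, or $q=p$, or $q=2$, or $p=\infty$. For the nonconvex members of this list, which include the $\ell_p$ ball with $p<1$, we find a globally $\epsilon$-optimal point in nearly linear time. Every other pair is NP-hard, even for matrices with two columns. For these pairs we give an algorithm whose dependence on the accuracy is $\epsilon^{-1/2}$, up to logarithms. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ cannot be lowered.

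---

## 1 Introduction

We study the projection problem

$$\min_{X}\quad F(X,Y)=\tfrac12\|X-Y\|_{\mathrm F}^2\quad\text{s.t.}\quad \|X\|_{p,q}\le\gamma, \tag{GPP}$$

where $Y\in[-1,1]^{d\times m}$, $\gamma>0$, and $\|X\|_{p,q}$ is the $\ell_p$-norm of the vector of row norms $\|x^i\|_q$. The exponents $p,q$ are fixed, and each is a positive rational or $\infty$. Exponents below $1$ give quasi-norms, whose balls are in general nonconvex.

Let $n=dm$, and let $F^*$ be the global minimum. An *$\epsilon$-solution* is a feasible rational $X$ with $F(X,Y)\le F^*+\epsilon$. We count bit operations, and let $b$ bound both $\log(2n/\epsilon)$ and the length of each input number.

Sra [15] solves (GPP) for $(p,q)=(1,\infty)$ by searching for one Lagrange multiplier. He mentions general $\ell_{p,q}$-norms, and remarks that his basic lemma remains valid for quasi-norms. We ask for which exponents any algorithm can retain a polynomial dependence on $\log(1/\epsilon)$.

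Call $(p,q)$ *easy* if

$$p,q\ge1,\quad\text{or}\quad q=p,\quad\text{or}\quad q=2,\quad\text{or}\quad p=\infty,$$

and *hard* otherwise.

**Theorem 1.** *For an easy pair, an $\epsilon$-solution can be computed in time $(nb)^{O(1)}$. If also $\min\{p,q\}<1$, time $n\,b^{O(1)}$ suffices.*

**Theorem 2.** *For a hard pair:*

*(i) computing an $\epsilon$-solution, with $\epsilon$ given in binary, is NP-hard even for $m=2$;*

*(ii) under the Strong Exponential Time Hypothesis (SETH), no algorithm computes one in time $(nb)^{O(1)}\epsilon^{-1/2+\sigma}$ for a fixed $\sigma>0$, even for $m=2$;*

*(iii) for all $d$ and $m$, one can be computed in time $(nb)^{O(1)}\epsilon^{-1/2}$.*

For example, $\ell_{1/2,\,2}$ is easy, while $\ell_{1/2,\,1}$, $\ell_{1/2,\,\infty}$ and $\ell_{2,\,1/2}$ are hard.

### 1.1 Related Work

Root-finding was extended to convex $\ell_{1,q}$ balls in [16]. Condat [9] recently gave an exact linear-time projection onto the $\ell_{1,\infty}$ ball, which refutes a conjecture of [15].

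For the $\ell_p$ ball with $p<1$, the ordering of a projection and the two branches of its stationarity equation were studied in [4, 10]. Yang, Wang and Wang [18] compute stationary points. Won, Lange and Xu [17] use dual bisection, which can leave a duality gap. We know of no earlier nearly linear algorithm with a global guarantee.

Hardness results for concave sparsity penalties [7, 8, 11] encode the instance in a design or constraint matrix. Problem (GPP) has neither such a matrix nor weights. Knapsack problems with freely chosen S-shaped returns are also known to be hard [3]. Our task is to produce such behavior from the fixed geometry of a single ball. Part (ii) of Theorem 2 uses the Subset Sum bound of Abboud et al. [1], and part (iii) uses monotone matrix searching [2].

### 1.2 Conventions

As in [15, Lemma 1], clipping $x_{ij}$ to the interval between $0$ and $y_{ij}$ improves $F$ and preserves feasibility. We may therefore assume $Y\ge0$, and then every optimum satisfies $0\le X\le Y$.

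Changing the entries of $Y$ by $\delta$, or $\gamma$ by a factor $1\pm\delta$, changes $F^*$ by $O(n\delta)$. Since $\gamma\ge2^{-b}$, a sufficiently small constraint violation $2^{-O(b)}$ can be repaired at cost $\epsilon/4$ by scaling $X$ and rounding toward zero. Our algorithms end with this repair.

All semialgebraic sets below are defined over $\mathbb Q$. We use two standard facts [5, 6].

**(A)** With a fixed number of variables, quantifier elimination and cylindrical decomposition take time polynomial in the number, degrees and coefficient lengths of the polynomials.

Call a function *simple* if it is defined by such a formula with all three quantities $b^{O(1)}$. By (A), time $b^{O(1)}$ suffices to compare values of simple functions exactly, or to approximate a minimizer to $O(b)$ bits. It also suffices to split a univariate simple function into $b^{O(1)}$ convex or concave pieces, according to the sign of its second derivative.

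**(B)** A univariate semialgebraic function is analytic and monotone on each piece of a finite partition into points and open intervals. It has convergent one-sided Puiseux expansions at the endpoints, including infinity.

## 2 Efficiently solving (GPP) for easy pairs

### 2.1 GPP with the $\ell_p$ quasi-norm

Let $p<1$ and $B=\gamma^p$. After dropping zeros and sorting, the input is a vector with $y_1\ge\dots\ge y_n>0$. In the variables $u_i=x_i^p$, the problem is

$$\min_{u\ge0}\ \sum\nolimits_i g_i(u_i)\quad\text{s.t.}\quad\sum\nolimits_i u_i\le B,\qquad g_i(u)=\tfrac12u^{2/p}-y_iu^{1/p}.$$

With $x=u^{1/p}$ we have

$$-g_i'(u)=x^{1-p}(y_i-x)/p. \tag{2.1}$$

Put $\beta=(1-p)/(2-p)$. Then $g_i$ is strictly concave where $x<\beta y_i$ and strictly convex where $x>\beta y_i$.

Let $\bar\lambda_i$ be the maximum of (2.1). For $0\le\lambda\le\bar\lambda_i$, let $U_i(\lambda)$ be the solution of $-g_i'(u)=\lambda$ with $x\ge\beta y_i$. This function is continuous and decreasing, with $U_i(0)=y_i^p$. Also define

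$$\lambda_i=\max_{u>0}\ -g_i(u)/u.$$

The maximum is attained at $(2\beta y_i)^p=U_i(\lambda_i)$. Both $\lambda_i$ and $\bar\lambda_i$ are constant multiples of $y_i^{2-p}$.

For $\lambda\le\lambda_i$, the point $U_i(\lambda)$ minimizes $g_i(u)+\lambda u$ over all $u\ge0$. Indeed, it minimizes over the convex part, with a nonpositive value, and the minimum over the concave part is at an endpoint.

Now set

$$S_j=\sum\nolimits_{i\le j}U_i(\lambda_j),\qquad S_0=0,\qquad S_{n+1}=\infty.$$

For $j\le n$ we have $S_j-S_{j-1}\ge(2\beta y_j)^p$. Hence there is a unique *critical index* $k$ with $S_{k-1}\le B<S_k$. The next lemma confines the effect of nonconvexity to this coordinate.

**Lemma 3.** *Some global optimum has the form*

$$x_i=U_i(\lambda)^{1/p}\ \ (i<k),\qquad x_k=\xi\in[0,y_k],\qquad x_i=0\ \ (i>k), \tag{2.2}$$

*with $0\le\lambda\le\bar\lambda_{k-1}$. The parameter $\lambda$ is absent if $k=1$, and $\xi$ is absent if $k=n+1$.*

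*Proof.* By rearrangement, some optimum has $x_1\ge\dots\ge x_j>0$ and all later coordinates zero. The optimality conditions give $\lambda\ge0$ with $-g_i'(u_i)=\lambda$ for all $i\le j$.

We first show that $u_i=U_i(\lambda)$ for $i<j$. If instead $x_i<\beta y_i$, then

$$p\lambda=x_j^{1-p}(y_j-x_j)\le x_j^{1-p}(y_i-x_j)\le x_i^{1-p}(y_i-x_i)=p\lambda.$$

This forces $y_i=y_j$ and $x_i=x_j$. Both coordinates are then inside their strictly concave parts, and a small transfer between $u_i$ and $u_j$ improves the objective, a contradiction.

*Case (i): $j=k$.* The optimum has the form (2.2).

*Case (ii): $j>k$.* Since $\sum_{i\le k}U_i(\lambda)<B<S_k$, we have $\lambda>\lambda_k$. Also $\sum_{i<j}U_i(\lambda_k)\ge S_k>B$. Thus some $\lambda'\in(\lambda_k,\lambda)$ satisfies

$$\sum\nolimits_{i<j}U_i(\lambda')=\sum\nolimits_{i\le j}u_i.$$

Replace $u_i$ by $U_i(\lambda')$ for $i<j$, and $u_j$ by zero. The first change lowers the objective by at least $\lambda'u_j$. The second raises it by $-g_j(u_j)\le\lambda_ju_j<\lambda'u_j$. So this case cannot occur.

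*Case (iii): $j<k$.* Since $S_{k-1}\le B$, there is $\lambda'\in[0,\lambda_{k-1}]$ with $\sum_{i<k}U_i(\lambda')\le B$, and with equality unless $\lambda'=0$. Each $U_i(\lambda')$ with $i<k$ minimizes $g_i(u)+\lambda'u$ globally. The resulting vector is therefore optimal among all feasible vectors supported on the first $k-1$ coordinates. These include our optimum. □

### 2.2 Searching the candidates

The remaining problem in $(\lambda,\xi)$ need not be convex. We solve it globally by piecewise polynomial approximation on a geometric mesh, a classical device.

**Lemma 4.** *Fix a bounded continuous semialgebraic function $\chi$ on $[0,\infty)$. In time $b^{O(1)}$ one can approximate it uniformly within $2^{-b}$ by $O(b)$ polynomial pieces of degree $O(b)$.*

*Proof.* Let $\Sigma$ consist of $0$ and the finitely many points where $\chi$ is not analytic. The expansions in (B), together with compactness, give constants $c,C>0$ with two properties:

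- Around each $s\notin\Sigma$, the function extends analytically to the disc of radius $c\operatorname{dist}(s,\Sigma)$, where it is bounded by $C$.
- It varies by at most $2^{-b-1}$ within distance $2^{-Cb}$ of each point of $\Sigma$, and also beyond $2^{Cb}$.

Use constants on the latter regions. Cover the rest by $O(b)$ intervals with dyadic endpoints, each with half-length at most one sixth of the radius at its midpoint. On each interval, interpolate at $M$ equally spaced points. Hermite's remainder formula bounds the error by $O(2^{-M})$. Errors in the sampled values are amplified by at most $2^M$. So $M=O(b)$ suffices, with values computed to $O(b)$ bits by (A). □

We state the next lemma for every exponent, because Section 4 applies it to individual rows. Fix a tolerance $\delta=2^{-O(b)}$. A *patch* is a family of vectors $x$, indexed by a box of at most two parameters, on which $\|x\|_q$ and $F(x,y)$ are given within $\delta$ by simple functions of the parameters.

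**Lemma 5.** *Let $y\in[0,1]^m$ have $O(b)$-bit entries. In time $m^2b^{O(1)}$ one can list patches that together contain a projection of $y$ onto every centered $\ell_q$ ball. For $q<1$ and one given radius, time $m\,b^{O(1)}$ suffices.*

*Proof.* Drop zero coordinates, and include the zero vector as a patch. For $q=1$ the projections are $x_j=\max(y_j-\lambda,0)$, and for $q=\infty$ they are $x_j=\min(y_j,\lambda)$. Each family gives $O(m)$ patches.

For $1<q<\infty$, the projections satisfy $x_j+\lambda x_j^{q-1}=y_j$. For $q<1$, use (2.2) with exponent $q$, once for every $k$. In both cases, each coordinate governed by $\lambda$ has the form

$$x_j=y_j\chi(c_j\lambda).$$

Here $c_j$ is a constant multiple of $y_j^{q-2}$, and $\chi$ is a fixed bounded continuous semialgebraic function, extended by a constant if necessary.

Apply Lemma 4, with $O(b)$ bits of accuracy, to $\chi^q$ and $(1-\chi)^2$. These functions are Hölder continuous by (B), so dyadic approximations to $c_j$ and $y_j^q$ suffice. We obtain piecewise polynomial approximations to $\sum x_j^q$ and $\sum(y_j-x_j)^2$ over these coordinates, with $O(mb)$ breakpoints in total. Sort the breakpoints and sweep through them, updating one summand at a time. Each resulting interval, together with the range of $\xi$ if present, is a patch. One sweep costs $m\,b^{O(1)}$.

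For a given radius, only the critical index is needed. Consecutive $S_j$ differ by at least $2^{-O(b)}$. Binary search with $O(b)$-bit approximations thus locates $k$ within one position, and we sweep for all three possibilities. □

### 2.3 GPP with the easy mixed-norms

*Proof of Theorem 1.* To project a vector onto an $\ell_p$ ball with $p<1$, list the patches for the given radius. On each patch, use (A) to minimize the approximate objective subject to the approximate norm being at most $\gamma+\delta$. Compute the vector belonging to the best parameters, and repair it. This gives an $\epsilon$-solution in time $n\,b^{O(1)}$.

Each easy pair with $\min\{p,q\}<1$ reduces to this task:

1. If $q=p$, regard $Y$ as one vector.
2. If $p=\infty$, project the rows separately.
3. If $q=2$, each optimal row is a nonnegative multiple of $y^i$. It suffices to project the vector $(\|y^i\|_2)_i$, after rescaling and rounding it.

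For $p,q\ge1$ the problem is convex, and the ellipsoid method [12] takes time $(nb)^{O(1)}$. □

## 3 Lower bounds for hard pairs

Fix a hard pair and write $P(x)=\|x\|_q^p$, so that the constraint reads $\sum_iP(x^i)\le B=\gamma^p$. We construct rows whose proximity problem has two solutions. All rows share one multiplier, yet the difference in $P$ between their two solutions can be prescribed.

**Lemma 6.** *There are constants $\lambda,c>0$, a compact interval $J\subset(0,\infty)$ with nonempty interior, and continuous semialgebraic maps $y:J\to\mathbb R^2$ and $v:J\to[0,\infty)$ with the following property. For each $w\in J$, the function*

$$L_w(x)=\tfrac12\|x-y(w)\|_2^2+\lambda P(x)$$

*has a minimizer with $P=v(w)$ and a minimizer with $P=v(w)+w$. Moreover, for all $x$,*

$$L_w(x)-\min L_w\ \ge\ c\,\min\bigl\{1,\operatorname{dist}\bigl(P(x),\{v(w),v(w)+w\}\bigr)\bigr\}^2. \tag{3.1}$$

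It suffices to find a semialgebraic one-parameter family of rows, with a common $\lambda$, such that:

1. each row has exactly two minimizers;
2. the difference $w>0$ between their values of $P$ takes infinitely many values;
3. for each row, (3.1) holds near both minimizers with some $c>0$.

Indeed, continuity and coercivity then give (3.1) everywhere, with a smaller $c$. The largest valid $c\le1$ is a semialgebraic function of the parameter. By (B), there is a compact parameter interval on which $w$ is strictly monotone and $y,v,w,c$ are continuous. Reparametrizing by $w$ gives the lemma.

The next two subsections construct such families and cover all hard pairs.

### 3.1 Rows for $p<1\le q$ with $q\ne2$

Take $\lambda=1$ and $\alpha=p/(2-p)\in(0,1)$. Write $x=re(\phi)$, where $e(\phi)=(\cos\phi,\sin\phi)$, and set

$$\nu(\phi)=\|e(\phi)\|_q,\qquad h=\nu^\alpha.$$

The function $r\mapsto r/2+r^{p-1}\nu^p$ has positive second derivative on $r>0$. Its minimizer is

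$$r(\phi)=(2-2p)^{1/(2-p)}h(\phi),$$

and its minimum is $\kappa h(\phi)$, where $\kappa>0$ depends only on $p$. For any row $y$ and any $r>0$, the proximity objective satisfies

$$L(x)-L(0)=r\bigl[r/2+r^{p-1}\nu^p-\kappa h\bigr]+rD(\phi), \tag{3.2}$$

where $D(\phi)=\kappa h(\phi)-\langle e(\phi),y\rangle$. The bracket is nonnegative. We choose $y$ so that $D$ is nonnegative too, and vanishes in one prescribed direction.

Convexity of the $\ell_q$-norm gives $\nu''+\nu\ge0$ in the sense of measures. Wherever the gradient of this norm exists, it lies in the same closed sector of angle $\pi/4$ as $e(\phi)$. Hence $|\nu'|\le\nu$ almost everywhere, and

$$h''+h=\alpha\nu^{\alpha-1}\nu''-\alpha(1-\alpha)\nu^{\alpha-2}(\nu')^2+\nu^\alpha\ \ge\ (1-\alpha)^2h.$$

For $\phi_0\in(0,\pi/4)$, where $\nu$ is smooth, put

$$y=\kappa\bigl(h(\phi_0)e(\phi_0)+h'(\phi_0)e'(\phi_0)\bigr).$$

Then $D(\phi_0)=D'(\phi_0)=0$ and $D''+D=\kappa(h''+h)$. It follows that $D''(\phi_0)>0$, and that

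$$D(\phi)=\kappa\int_{\phi_0}^{\phi}\sin(\phi-s)\,(h''+h)(ds)>0\qquad(0<|\phi-\phi_0|\le\pi).$$

By (3.2), the minimizers are exactly $0$ and $x_0=r(\phi_0)e(\phi_0)$.

Near $x_0$, the right side of (3.2) is at least a positive multiple of $(r-r(\phi))^2+(\phi-\phi_0)^2$, and hence of $\|x-x_0\|_2^2$. Since $P$ is Lipschitz there, (3.1) holds locally. Near $0$, the condition $p<1$ gives

$$L(x)-L(0)\ge P(x)-\|x\|_2\|y\|_2\ge P(x)/2.$$

Finally, $w=P(x_0)=r(\phi_0)^2/(2-2p)$ is a constant multiple of $\nu(\phi_0)^{2\alpha}$. It is nonconstant because $q\ne2$. The family is semialgebraic in $\tan\phi_0$, so all three conditions hold.

**Example 7** ($\ell_{1/2,\infty}$)**.** For $2^{-1/3}<w<1$, the construction gives

$$y(w)=\Bigl(w^2+\frac1{2w},\ \sqrt{w-w^4}\Bigr).$$

The minimizers are $0$ and $(w^2,\sqrt{w-w^4})$. Both have value $w+1/(8w^2)$.

### 3.2 Rows for $q<1$ with $p\ne q$ and $p<\infty$

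Here the two minimizers have one and two nonzero entries, respectively. We first let the multiplier vary, and then rescale.

For small $\delta>0$, use the multiplier $\mu=(q/p)\delta^{2-q}$ and the row $y=(1,\delta\tau)$. Substitute $x=(1+\delta\xi,\delta\zeta)$. The normalized objective $G=(L-\mu)/\delta^2$ is

$$G(\xi,\zeta)=\tfrac12\xi^2+\tfrac12(\zeta-\tau)^2+Q_\delta(\xi,|\zeta|^q),$$

where

$$Q_\delta(\xi,\omega)=\frac{q}{p\,\delta^q}\Bigl[\bigl(|1+\delta\xi|^q+\delta^q\omega\bigr)^{p/q}-1\Bigr].$$

Since $q<1$, we have $Q_\delta(\xi,\omega)\to\omega$ in $C^2$ on bounded sets as $\delta\to0$.

For bounded $\tau>0$, the minimizers of $G$ stay bounded. Indeed, they satisfy $0\le x\le y$, so $0\le\zeta\le\tau$. Also $P(x)\ge1-\max(1,p)\delta|\xi|$. Comparison with $G(0,0)$ now gives

$$\xi^2/2-O(\delta^{1-q})|\xi|\le\tau^2/2.$$

The limit function is $G_0=\frac12\xi^2+\frac12(\zeta-\tau)^2+|\zeta|^q$. Let $\tau_0$ be the minimum of $\zeta/2+\zeta^{q-1}$ over $\zeta>0$, which is attained at $\zeta_0=(2-2q)^{1/(2-q)}$. For $\tau=\tau_0$, the minimizers of $G_0$ are exactly $(0,0)$ and $(0,\zeta_0)$. The Hessian at the latter is $\operatorname{diag}(1,1-q/2)$. The origin is the only minimizer for $0<\tau<\tau_0$, and is not a minimizer for $\tau>\tau_0$.

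Choose small disjoint closed discs $V_0,V_1$ around these two points. Then choose a small interval $[\tau_-,\tau_+]$ with rational endpoints and with $\tau_0$ in its interior. For all sufficiently small $\delta$ and all $\tau$ in this interval:

- every global minimizer of $G$ lies in the interior of $V_0$ or of $V_1$;
- $G$ has positive definite Hessian on $V_1$;
- on $V_0$, the function $G(\cdot,0)$ is strongly convex and $G(\xi,\zeta)\ge G(\xi,0)+|\zeta|^q/2$.

The last inequality follows from $\partial_\omega Q_\delta\ge3/4$ and $\tau|\zeta|\le|\zeta|^q/4$. Thus each disc contains at most one global minimizer.

For small $\delta$, the minimum is attained in $V_0$ at $\tau_-$ and in $V_1$ at $\tau_+$. By continuity it is attained in both for some $\tau$. Take the least such $\tau$, which is semialgebraic in $\delta$. Since $P$ is locally Lipschitz in $(\xi,|\zeta|^q)$, the properties above give (3.1) near both minimizers. Their values of $P$ differ by $\Theta(\delta^q)$.

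Scaling $x$ and $y$ by $s>0$ changes the multiplier to $\mu s^{2-p}$ and multiplies $P$ by $s^p$.

*Case (i): $p=2$.* Fix a small rational $\delta$, take $\lambda=\mu$, and vary $s$. Then $w$ is proportional to $s^2$.

*Case (ii): $p\ne2$.* Take $s=\mu^{1/(p-2)}$, so that $\lambda=1$, and vary $\delta$. Then

$$w=\Theta(s^p\delta^q)=\Theta\bigl(\delta^{2(p-q)/(p-2)}\bigr).$$

This takes infinitely many values because $p\ne q$. The proof of Lemma 6 is complete. □

**Remark:** The two constructions fail precisely at $q=2$ and $q=p$, respectively. These are the exceptions in Theorem 1.

### 3.3 Implication for (GPP)

Subset Sum asks whether some of the positive integers $a_1,\dots,a_N\le T$ add up to $T$. It is NP-complete [14]. Under SETH [13], for every $\sigma>0$ there is $\sigma'>0$ such that it cannot be solved in time $O(T^{1-\sigma}2^{\sigma'N})$ [1].

*Proof of Theorem 2(i) and (ii).* Append $N$ zeros to the instance, so that we may ask for exactly $N$ of the $d=2N$ numbers. Fix rationals $w_0$ and $0<\rho\le\min(1,w_0/2)$ with $[w_0,w_0+\rho]\subseteq J$. Set

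$$\eta=\frac{\rho}{NT},\qquad w_i=w_0+\eta a_i,\qquad B=\sum\nolimits_iv(w_i)+Nw_0+\eta T.$$

Let $Y$ have rows $y(w_i)$, and let $\Lambda=\sum_i\min L_{w_i}-\lambda B$. For every feasible $X$,

$$F(X,Y)-\Lambda=\sum\nolimits_i\bigl(L_{w_i}(x^i)-\min L_{w_i}\bigr)+\lambda\Bigl(B-\sum\nolimits_iP(x^i)\Bigr), \tag{3.3}$$

and all $d+1$ terms are nonnegative.

If the instance has a solution, choose the minimizer with larger $P$ in its $N$ rows and the other minimizer elsewhere. Every term in (3.3) vanishes, so $F^*=\Lambda$.

If it has no solution, then every set $I$ of indices satisfies

$$\Bigl|\sum\nolimits_{i\in I}w_i-Nw_0-\eta T\Bigr|\ge\eta.$$

For $|I|=N$ this follows from integrality. Otherwise the left side is at least $w_0-\rho\ge\eta$. Round each $P(x^i)$ to the nearer of its two distinguished values. The $d$ rounding distances and the slack $B-\sum_iP(x^i)$ must add up to at least $\eta$, so one of them is at least $\eta/(d+1)$. By (3.1) and (3.3),

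$$F^*\ge\Lambda+\Delta,\qquad \Delta=\frac{\min(c,\lambda)\,\eta^2}{(d+1)^2}=\Theta(N^{-4}T^{-2}).$$

The rows are bounded, so a constant rescaling puts their entries in $[-1,1]$. By (A), we can compute $Y$, $\gamma=B^{1/p}$ and $\Lambda$ to $O(\log(NT))$ bits in time $(N\log T)^{O(1)}$. By Section 1.2, this precision changes $F^*$ by only a small fraction of the gap. An $\epsilon$-solution with a suitable $\epsilon=\Theta(N^{-4}T^{-2})$ therefore decides the instance, which proves (i).

An algorithm as in (ii), where we may assume $\sigma<1/2$, would decide Subset Sum in time $(N\log T)^{O(1)}T^{1-2\sigma}$. This contradicts SETH. □

**Remark:** The penalized problem $\min_XF(X,Y)+\lambda\|X\|_{p,q}^p$ separates over rows, and Lemma 5 solves it in time $(nb)^{O(1)}$ even for hard pairs. Thus the step of [15] that cannot be extended, unless P = NP, is the passage from proximity to projection.

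## 4 Solving (GPP) for hard pairs

Define the cost of giving budget $u$ to row $i$ by

$$f_i(u)=\min\{F(x,y^i):P(x)\le u\}.$$

We optimize the budgets on a grid. Rounding their *partial sums* makes the first-order errors cancel, so a mesh of order $\sqrt\epsilon$ suffices.

Drop zero rows and sort the others by increasing $t_i=\|y^i\|_\infty$. If $Y$ is feasible within the repair tolerance, we repair and return it. Otherwise $Y$ is infeasible, so $B\le n^{O(1)}$ and the constraint is tight at every optimum. For positive integers $K,R$, let

$$\mathcal G=\{0\}\cup\{Bj2^{-r}/K:\ K\le j\le2K,\ 1\le r\le R\},$$

where $j$ and $r$ are integers.

**Lemma 8.** *For suitable $K=n^{O(1)}\lceil\epsilon^{-1/2}\rceil$ and $R=O(b)$, there are points $0=s_0\le\dots\le s_d=B$ in $\mathcal G$ with*

$$\sum\nolimits_i f_i(s_i-s_{i-1})\le F^*+\epsilon/4.$$

*Proof.* We write $\lesssim$ for inequalities that hide a factor $n^{O(1)}$. Let $X$ be optimal, and put $u_i=P(x^i)$. For $u_i>0$, define

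$$\psi_i(u)=\tfrac12\bigl\|(u/u_i)^{1/p}x^i-y^i\bigr\|_2^2.$$

Then $f_i\le\psi_i$, with equality at $u_i$. Optimality under rescaling of the nonzero rows gives a common $\lambda$ with $\psi_i'(u_i)=-\lambda$, that is,

$$\lambda p\,u_i=\langle x^i,y^i-x^i\rangle\ge0. \tag{4.1}$$

Round $u_1+\dots+u_i$ down to $s_i\in\mathcal G$, and put $u_i'=s_i-s_{i-1}$. Zero budgets remain zero, and $\sum_i(u_i'-u_i)=0$. The linear terms in the expansions of $\psi_i(u_i')$ at $u_i$ therefore sum to zero. It remains to bound each remainder from above by $n^{O(1)}K^{-2}$.

*Case (i): $p\le1$.* Let $e=x^i/u_i^{1/p}$, so that $\|e\|_q=1$. Up to a constant,

$$\psi_i(u)=\tfrac12\|e\|_2^2u^{2/p}-\langle e,y^i\rangle u^{1/p}.$$

The second term, with its sign, is concave. Hence $\psi_i''\lesssim1$ on $(0,B]$. For $R\ge\log_2K$ we have $|u_i'-u_i|\le B/K$, and the bound follows.

*Case (ii): $p>1$.* Placing all the budget on a largest entry gives

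$$f_i(u)\le f_i(0)-t_iu^{1/p}+\tfrac12u^{2/p}. \tag{4.2}$$

The right side has slope $-\infty$ at zero, whereas nonzero rows give up budget at the finite rate $\lambda$. Thus every $r_i=u_i^{1/p}$ is positive.

From (4.1), (4.2) and $\|x^i\|_\infty\le r_i$ we obtain

$$r_it_i-mr_i^2\le\lambda p\,r_i^p\le mr_it_i.$$

In particular, either $r_i\ge t_i/(2m)$ or $\lambda p\,r_i^{p-1}\ge t_i/2$. Also $r_i\lesssim t_i$, since $0\le x^i\le y^i$. Consequently $r_i$ is within a factor $n^{O(1)}$ of

$$\min\{t_i,\ (t_i/\lambda)^{1/(p-1)}\},$$

where the second entry is infinite if $\lambda=0$.

This expression increases with $t_i$, so $u_1+\dots+u_i\lesssim u_i$. Since $t_1/t_d\ge2^{-b}$, it also gives $u_1\ge B2^{-R}$ for some $R=O(b)$. Every partial sum is therefore rounded with relative error at most $1/K$, and $|u_i'-u_i|\lesssim u_i/K$. For our choice of $K$, the point $u_i'$ lies in $[u_i/2,2u_i]$. There $|\psi_i''|\lesssim u_i^{-2}$, and the bound follows. □

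*Proof of Theorem 2(iii).* List the patches of every row by Lemma 5, with a sufficiently small tolerance $\delta=2^{-O(b)}$. For a patch $Z$, let $f_Z(u)$ be its least approximate objective among parameters whose approximate norm is at most $u^{1/p}+\delta$. This function is simple where it is finite.

Let $\tilde f_i$ be the minimum of $f_Z$ over the patches of row $i$. Then $\tilde f_i\le f_i+\delta$. Each value $\tilde f_i(u)$ comes from a vector with norm at most $u^{1/p}+2\delta$ and objective at most $\tilde f_i(u)+\delta$.

Starting from $W_0=0$, compute

$$W_i(s)=\min_{s'\in\mathcal G,\ s'\le s}\bigl[W_{i-1}(s')+\tilde f_i(s-s')\bigr]\qquad(s\in\mathcal G), \tag{4.3}$$

rounding each completed table up to multiples of $\delta$. Trace back from $W_d(B)$, compute the corresponding rows, and repair feasibility. By Lemma 8, the result is an $\epsilon$-solution.

*Complexity:* We must evaluate (4.3) in time nearly linear in $|\mathcal G|$. By (A), split every $f_Z$ into $b^{O(1)}$ convex or concave pieces, and treat each piece separately.

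For a fixed $s$, the admissible $s'$ form an interval of grid indices. Split it into $O(\log|\mathcal G|)$ dyadic blocks. For each block, the points $s$ that use it index the rows of a full matrix with entries $W_{i-1}(s')+f_Z(s-s')$. On a convex piece, whenever $s_1<s_2$ and $s_1'<s_2'$,

$$f_Z(s_1-s_1')+f_Z(s_2-s_2')\le f_Z(s_1-s_2')+f_Z(s_2-s_1').$$

Hence the leftmost row minima move monotonically. On a concave piece the same holds after reversing the columns.

We find all row minima by scanning the middle row and recursing on the two remaining corners. Over all blocks this takes $O(|\mathcal G|\log^2|\mathcal G|)$ comparisons, each performed exactly by (A). There are $(nb)^{O(1)}$ pieces, and $|\mathcal G|=O(KR)$. The total time is $(nb)^{O(1)}\epsilon^{-1/2}$. □

## 5 Further extensions

We leave three questions open:

1. whether plain root-finding can replace the polynomial approximation in Section 2.2;
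2. what the best joint dependence on $n$ and $\epsilon$ is for hard pairs;
3. how the classification changes for deeper nestings, or for the non-Euclidean distances of [15].

## 6 Conclusions

We classified Euclidean projection onto $\ell_{p,q}$ balls with fixed rational or infinite exponents. Assuming P ≠ NP, polynomial dependence on $\log(1/\epsilon)$ extends beyond convexity to exactly three families: $q=p$, $q=2$ and $p=\infty$. For all remaining pairs, two columns suffice to encode Subset Sum, and under SETH the best exponent of $1/\epsilon$ is $1/2$. The algorithms establish worst-case bounds and have not been implemented.
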